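\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\def\mb{\mathbf}
\def\mc{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tup}{\overline{T}}
\newcommand{\Tlo}{\underline{T}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\ }

\begin{document}

\begin{frontmatter}

\title{Optimal-Rate Single-Bit Distributed Constrained Optimization with Application to Allocation over Paths, Rings and Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how fast a network can allocate a resource when each agent broadcasts one bit per iteration and the demand must be met at all times. Doostmohammadian and Pequito recently stated an $O(1/\eps^2)$ bound for reaching a neighborhood of the optimizer on a weight-balanced digraph. We prove three main results.

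First, we give a deterministic, anytime-feasible, single-bit algorithm that converges linearly to the exact optimizer on every static strongly connected digraph. With $n$ agents, diameter $D$ and initial scale $R$, it reaches accuracy $\eps$ in $O(D\log(nR/\eps)/\log(D+1))$ iterations, whatever the condition number $\kappa$. If $D<(\log\log 4n)^2$, the bound grows by a factor of at most $O(\log\log 4n)$. Nonsmooth costs and hard box constraints are allowed.

Second, we prove a lower bound for all single-bit protocols, including randomized and infeasible ones. It has the same order on every digraph for which $n/(\kappa-1)$ is at most polynomial in $D$, and it holds for arbitrarily small $\eps$.

Third, we find the leading constant. On paths and on undirected or directed rings, for every fixed $\kappa>1$, the optimal number of iterations at high accuracy is $(1+o(1))D\log(R/\eps)/\log D$. The same holds on grids and tori when $\kappa\ge n$.
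\end{abstract}

\begin{highlights}
\item Exact, anytime-feasible allocation with one bit per iteration on any static strongly connected digraph
\item A lower bound for all single-bit protocols that persists as the error tends to zero
\item The optimal rate, with its leading constant, on paths, rings and grids
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

Economic dispatch and CPU scheduling require a group of agents to divide a fixed demand at minimum total cost. Doostmohammadian and Pequito~\cite{dp} ask whether this can be done with one bit per link per iteration while every iterate meets the demand. Their agents exchange the signs of their gradients. Their main theorem concerns static, strongly connected, weight-balanced digraphs, and states that an $O(\eps)$ neighborhood of the optimizer is entered within $O(1/\eps^2)$ iterations. That conclusion also needs the optimal marginal cost to be close to zero (Remark~\ref{rem_stall}).

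Other methods use few bits as well. The quantized ADMM of~\cite{du} converges sublinearly to a neighborhood of the optimal allocation, and dual methods with a coordinator and few bits are analyzed in~\cite{magnusson}. Quantizers with a shrinking range give linear convergence for consensus~\cite{li} and for consensus optimization on digraphs~\cite{xiong}, even with one bit per exchanged variable. Michelusi, Scutari and Lee~\cite{michelusi} obtain $O(\vartheta\log(1+\vartheta)\log(1/\eps))$ bits per agent on undirected graphs, where $\vartheta$ is the larger of the condition number and the inverse spectral gap. The last two methods apply to the dual of the allocation problem, but the resulting allocations need not meet the demand at finite times. The lower bounds of~\cite{tl,alistarh} count the total number of bits and do not account for the time that a bit needs to cross a network.

A related line of work trades rounds against bandwidth. Kuhn, Locher and Wattenhofer~\cite{klw} select the $k$-th smallest of $n$ elements in time $O(D\log n/\log D)$ on a network of diameter $D$, by testing many thresholds in a pipeline. The factor $D/\log D$ in our bounds has the same origin. Their messages carry whole elements, however, and their matching lower bound concerns a restricted class of ``generic'' algorithms. For two parties, unrestricted trade-offs are known for pointer jumping on trees~\cite{ccm} and for intersecting two curves~\cite{akz}. These lose a factor polynomial in the number of rounds, so they do not determine the rate on a fixed network as $\eps\to0$.

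This paper addresses the following question: \emph{what is the fastest possible convergence of single-bit resource allocation?} Our contributions are as follows.
\begin{enumerate}
\item \textbf{Exact convergence with anytime feasibility.}
Theorem~\ref{thm_upper} replaces $O(1/\eps^2)$ by $O(D\log(nR/\eps)/\log(D+1))$, up to a doubly logarithmic factor on graphs of very small diameter. The words exchanged do not grow longer as the error decreases.

\item \textbf{Weaker assumptions on weights and costs.}
Neither weight balance nor smoothness is needed. Box constraints can be enforced exactly at every iteration (Corollary~\ref{cor_box}).

\item \textbf{A matching lower bound.}
Theorem~\ref{thm_lower} applies to every single-bit protocol, under the cost assumptions of~\cite{dp}, with no loss in the number of rounds. Corollary~\ref{cor_tight} lists the networks on which it matches Theorem~\ref{thm_upper}.

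\item \textbf{Exact constants.}
Theorem~\ref{thm_sharp} determines the complexity up to a factor $1+o(1)$ on standard networks. There, determinism and anytime feasibility cost nothing to first order. If the second derivatives have a known Lipschitz constant, the asymptotic rate improves to an absolute constant on every network (Theorem~\ref{thm_smooth}).
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec_def} sets up the model, and Section~\ref{sec_alg} describes the algorithm. Section~\ref{sec_conv} proves the upper and lower bounds. Section~\ref{sec_app} treats particular networks and costs, and Section~\ref{sec_conclusion} lists what remains open.

\paragraph{Notation}
We write $\log$ for the base-two logarithm and $[u]_+=\max\{u,0\}$. We set $\sgn(0)=+1$, so a sign is exactly one bit. Implied constants are absolute unless stated otherwise. Table~\ref{tab_notation} collects the main symbols.

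\begin{table}[t]
\centering
\caption{Main symbols.}\label{tab_notation}
\smallskip
\begin{tabular}{ll}
\hline
Symbol & Description\\
\hline\hline
$n$, $D$ & number of agents and diameter\\
$\nu$, $\kappa$, $R$ & strong convexity, condition number, initial scale\\
$g_i$, $s^*$ & price response of agent $i$ and optimal price\\
$M$, $\omega$ & $M=\min\{n,\kappa\}$ and $\omega=\log\log(4M)\ge1$\\
$\mc{C}_i$, $n_i$ & children and subtree size of agent $i$\\
$\Delta$, $\rho$ & length of the price bracket and certified mean error\\
$K$, $H$ & factors by which $\Delta$ and $\rho$ shrink\\
$\Tlo$, $\Tup$ & iteration complexities (Definition~\ref{def_T})\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec_def}

Let $\mc{V}=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ privately holds a cost $f_i\colon\mathbb{R}\to\mathbb{R}$ and a closed interval $\mc{X}_i$. The problem is
\begin{align}\label{eq_P}
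\mc{P}_1:\quad \min_{\mb{x}}\;F(\mb{x}):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^n x_i=b,\quad x_i\in\mc{X}_i .
\end{align}
We denote its minimizer by $\mb{x}^*$ and the hyperplane $\{\sum_i x_i=b\}$ by $\mc{S}_b$.

\begin{ass}[Cost regularity]\label{ass_cost}
Every $f_i$ is $\nu$-strongly convex, and $\kappa\in[1,\infty]$ is given. If $\kappa<\infty$, then also $\mc{X}_i=\mathbb{R}$, $f_i\in C^2$ and $f_i''\le\kappa\nu$ for all $i$.
\end{ass}

Finite $\kappa$ is the setting of~\cite{dp}. The case $\kappa=\infty$ admits kinks and hard boxes.

\begin{ass}[Initial point]\label{ass_init}
The point $\mb{x}(0)$ is feasible for $\mc{P}_1$, and each $f_i$ has a subgradient of modulus at most $\nu R$ at $x_i(0)$, where $R>0$.
\end{ass}

\subsection{Network and Communication Model}

\begin{ass}[Network connectivity]\label{ass_G}
The digraph $\mc{G}=(\mc{V},\mc{E})$ is static and strongly connected.
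\end{ass}

Let $d(i,j)$ be the length of a shortest directed path from $i$ to $j$, and let $D=\max_{i,j}d(i,j)$. For sets of agents, $d(A,A')=\min\{d(i,j):i\in A,\ j\in A'\}$.

\begin{defn}[Single-bit protocol]
At each iteration $k=1,2,\dots$, every agent broadcasts one bit to all its out-neighbours. The bit may depend on the agent's private data, on $\mc{G},\nu,\kappa,R,\mb{x}(0)$, and on the bits received on each in-link before iteration $k$. After receiving the bits of iteration $k$, agent $i$ chooses $x_i(k)$. Local computation is unrestricted.
\end{defn}

\begin{defn}[Iteration complexity]\label{def_T}
Fix $\mc{G},\nu,\kappa,R,\mb{x}(0)$, and consider all instances that satisfy Assumptions~\ref{ass_cost}--\ref{ass_init}.
\begin{enumerate}
\item[(i)] $\Tup(\eps)$ is the least $T$ such that some deterministic protocol has, on every instance, $\mb{x}(k)\in\mc{S}_b$ for all $k$ and $\|\mb{x}(k)-\mb{x}^*\|_1\le\eps$ for all $k\ge T$.
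\item[(ii)] $\Tlo(\eps)$ is the least $T$ such that some protocol with shared randomness has, on every instance, $\|\mb{x}(T)-\mb{x}^*\|_\infty\le\eps$ with probability at least $2/3$.
\end{enumerate}
\end{defn}

Clearly $\Tlo\le\Tup$, and both are nondecreasing in $\kappa$. We bound $\Tup$ from above and $\Tlo$ from below, so the results also cover the Euclidean error used in~\cite{dp}.

\begin{lem}[Serial addition]\label{lem_add}
Suppose that every agent holds an integer and that the total has modulus less than $2^{L-1}$. The root of a spanning in-tree can learn the total with $L$ consecutive bits from each other agent. Any schedule works in which each agent starts at least one iteration after its children.
\end{lem}
\begin{proof}
Each agent sends its subtree total modulo $2^L$, least significant digit first. The first $t$ digits of a sum depend only on the first $t$ digits of its terms.
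\end{proof}

\subsection{Convex Analysis Preliminaries}

The \emph{response} of agent $i$ to a normalized price $s$ is
\[
g_i(s):=\arg\min_{x\in\mc{X}_i}\{f_i(x)-\nu s x\}.
\]

\begin{lem}[Price characterization]\label{lem_price}
Under Assumptions~\ref{ass_cost}--\ref{ass_init},
\begin{align}\label{eq_slopes}
(s'-s)/\kappa\le g_i(s')-g_i(s)\le s'-s\qquad\text{for } s\le s'.
\end{align}
There is $s^*\in[-R,R]$ with $x_i^*=g_i(s^*)$ for all $i$, and $|x_i(0)-x_i^*|\le2R$.
\end{lem}
\begin{proof}
The map $g_i$ is the inverse of $\partial f_i/\nu$ followed by projection onto $\mc{X}_i$, which gives~\eqref{eq_slopes}. By Assumption~\ref{ass_init}, $x_i(0)$ is the response to some price in $[-R,R]$. Hence $\sum_i g_i(-R)\le b\le\sum_i g_i(R)$, and $\sum_i g_i(s^*)=b$ for some $s^*\in[-R,R]$. The point $(g_i(s^*))_i$ is feasible and minimizes $F(\mb{x})-\nu s^*\sum_i x_i$ over $\prod_i\mc{X}_i$, so it is optimal. The last claim follows from~\eqref{eq_slopes}.
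\end{proof}

\begin{rem}[Gradient signs alone can stall]\label{rem_stall}
The update of~\cite{dp} is $\mb{x}\leftarrow\mb{x}-\tau L_{\mc{G}}\sgn(\nabla F(\mb{x}))$, with step-size $\tau$ and Laplacian $L_{\mc{G}}$. It stops as soon as all signs agree. Take two agents with unit weights, $f_i(x)=x^2/2$ and $\mb{x}(0)=(-1,5)$. For every $\tau\le1/2$ the iterates stop with $0\le x_1\le2\tau$, whereas $\mb{x}^*=(2,2)$. More generally, for finite $\kappa$, every point of $\mc{S}_b$ has some $x_i\ge x_i^*$ and some $x_j\le x_j^*$, so $\|\nabla F\|_1\ge\nu|s^*|$ there. The small-gradient set in~\cite[Theorem~1(ii)]{dp} is therefore empty unless $s^*$ is small. The algorithm below searches for $s^*$.
\end{rem}

\section{The Single-Bit Price-Search Algorithm}\label{sec_alg}

The algorithm tests many prices during one round trip through the network. For each price it sums the \emph{corrections} that the agents would make to the current allocation. The corrections shrink with the error, so a fixed relative precision always suffices.

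Choose any agent as root and label it $1$. Fix a shortest-path in-tree and a shortest-path out-tree at the root. In the in-tree, let $\mc{C}_i$ be the set of children of $i$, and let $n_i$ be the size of the subtree of $i$, so $n_1=n$. The parameters are an integer $K\ge2$ and a number $H\ge K$. Put
\[
\eta:=\frac{1}{24H},\qquad M:=\min\{n,\kappa\}.
\]

Time is divided into phases. All agents know a bracket $[s_0,s_0+\Delta]$ and a radius $\rho$. The \emph{probes} of a phase are $s_j=s_0+j\Delta/K$ for $1\le j<K$. For a probe $s$, agent $i$ computes
\begin{align}\label{eq_z}
z_i:=\text{the projection of } g_i(s)-x_i\text{ onto }[-2Mn_i\rho,\,2Mn_i\rho].
\end{align}
A summation routine then provides each agent with an approximation $\hat z_i$ of $z_i$. It provides the root with the \emph{exact} total $\hat Z=\sum_i\hat z_i$ of these approximations.

\paragraph{Summation by signs}
Put
\[
r_0:=1+\ln(3MD/\eta),\qquad r_t:=(2/3)^t r_0,\qquad \ell:=\lceil\log_{3/2}(Dr_0/\eta)\rceil .
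\]
Given positive inputs $u_i$, each agent $i\ne1$ starts from $v_i(0)=\ln(n_i\rho)$ and sends a word $\phi_i(0),\dots,\phi_i(\ell-1)$ defined by
\begin{align}
\phi_i(t)&=\sgn\Bigl(\ln\Bigl(u_i+\sum_{j\in\mc{C}_i}e^{v_j(\min\{t+3,\ell\})}\Bigr)-v_i(t)\Bigr),\label{eq_bit}\\
v_i(t+1)&=v_i(t)+\tfrac13 r_t\,\phi_i(t).\label{eq_v}
\end{align}
The parent reproduces~\eqref{eq_v}, so both agents know $y_i:=e^{v_i(\ell)}$. The root sets $y_1:=u_1+\sum_{j\in\mc{C}_1}y_j$. For each probe this routine is run on the two inputs $u_i^\pm=[\pm z_i]_++\eta\rho$, with outputs $y_i^\pm$. We define
\begin{align}\label{eq_zhat}
\hat z_i:=(y_i^+-y_i^-)-\sum_{j\in\mc{C}_i}(y_j^+-y_j^-),\qquad \hat Z:=y_1^+-y_1^- .
\end{align}
The sum $\sum_i\hat z_i$ telescopes to $\hat Z$. Algorithm~\ref{alg_1} gives the full procedure.

\begin{algorithm}[t]
\textbf{Input:} $f_i$, $\mc{X}_i$, $x_i(0)$, $n_i$, the tree links, and $n,D,\nu,\kappa,R,K,H$\;
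\textbf{Initialization:} $\mb{x}=\mb{x}(0)$, $s_0=-R$, $\Delta=\rho=2R$\;
\While{a smaller error bound $n\rho$ is wanted}{
The agents compute $\hat z_i$ and $\hat Z$ for all $K-1$ probes\;
\eIf{some probe has $|\hat Z|\le6\eta n\rho$}{
(\emph{Move}) The root announces one such probe\;
For that probe, $x_i\leftarrow x_i+\hat z_i$ for $i\ne1$, and $x_1\leftarrow x_1+\hat z_1-\hat Z$\;
$\rho\leftarrow\rho/H$\;
}{
(\emph{Zoom}) The root announces the number $j$ of probes with $\hat Z<0$\;
$s_0\leftarrow s_0+j\Delta/K$, and then $\Delta\leftarrow\Delta/K$\;
}
}
\textbf{Return} $\mb{x}$ and the error bound $n\rho$\;
\caption{Single-Bit Price Search. All updates take effect together at the end of the phase.}\label{alg_1}
\end{algorithm}

\paragraph{Relation to existing protocols}
Making progress either on the price or on the allocation follows the two-party, one-dimensional protocol of Tsitsiklis and Luo~\cite{tl}. Pipelined probes come from~\cite{klw}. Recursion~\eqref{eq_v} is a $\beta$-encoder, whose tolerance of wrong comparisons is due to~\cite{ddgv}; we run it with a fixed delay, as in on-line arithmetic~\cite{te}. Rounding partial sums on a logarithmic scale along a tree appears in~\cite{jw}. Here the rounded sums also serve as transfers of the resource, through~\eqref{eq_zhat}. This keeps the allocation feasible and the words short at every accuracy.

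\paragraph{Initialization}
As in~\cite{dp}, we allow a one-time spanning-tree setup. The trees and the numbers $n_i$ depend only on the graph. Unlike~\cite{dp}, we keep using the trees afterwards, and the agents need a common bound $R$. If none is known, one maximum computation during the setup provides it. The value $\kappa=\infty$ may always be used.

\section{Convergence Analysis}\label{sec_conv}

We first establish feasibility (Lemma~\ref{lem_feas}) and the accuracy and duration of a phase (Lemma~\ref{lem_sum}). We then show that the bracket and the radius remain valid (Lemma~\ref{lem_inv}), which yields the rate (Theorem~\ref{thm_upper}). The lower bound follows in Section~\ref{sec_lower}. Assumptions~\ref{ass_cost}--\ref{ass_G} hold throughout.

\begin{lem}[All-time feasibility]\label{lem_feas}
Algorithm~\ref{alg_1} has $\mb{x}(k)\in\mc{S}_b$ for all $k\ge0$.
\end{lem}
\begin{proof}
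Only a move changes $\mb{x}$, and it changes $\sum_i x_i$ by $\sum_i\hat z_i-\hat Z=0$.
\end{proof}

\begin{lem}[Accuracy and duration of a phase]\label{lem_sum}
For every probe and every agent $i$,
\begin{align}\label{eq_spec}
\|\hat{\mb{z}}-\mb{z}\|_1\le2\eta\bigl(\|\mb{z}\|_1+n\rho\bigr),\qquad |\hat z_i-z_i|\le6\eta Mn_i\rho .
\end{align}
A phase can be carried out in $P:=4D+2K\ell$ single-bit iterations.
\end{lem}
\begin{proof}
\step{Step 1: One word.}
Let $U_i^\pm$ be the sum of $u_j^\pm$ over the subtree of $i$. We have $u_j^++u_j^-\le3Mn_j\rho$. For $i\ne1$, each agent of the subtree has at most $D$ ancestors in it, counting itself. The numbers $n_j$ in the subtree therefore sum to at most $Dn_i$, and
\begin{align}\label{eq_U}
\eta n_i\rho\le U_i^\pm\le U_i^++U_i^-\le3MDn_i\rho\qquad(i\ne1).
\end{align}
Fix one of the two inputs, drop the superscript, and put $\bar v_i=\ln(u_i+\sum_{j\in\mc{C}_i}y_j)$. We claim that an agent $i\neq1$ of height $h\le D-1$ satisfies
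\begin{align}\label{eq_claim}
|\bar v_i-\ln U_i|\le h\eta/D,\qquad |v_i(t)-\bar v_i|\le r_t\quad(0\le t\le\ell).
\end{align}
We use induction on $h$. Since $r_\ell\le\eta/D$, the claim for the children gives $|\ln y_j-\ln U_j|\le h\eta/D$ for $j\in\mc{C}_i$. This proves the first inequality. Together with~\eqref{eq_U}, it also proves the second at $t=0$.

By~\eqref{eq_v},
\[
|v_j(\ell)-v_j(\min\{t+3,\ell\})|\le r_{t+3}=\tfrac{8}{27}r_t\le\tfrac13r_t .
\]
Hence the logarithm in~\eqref{eq_bit} is within $r_t/3$ of $\bar v_i$. Suppose that $|v_i(t)-\bar v_i|\le r_t$. If this error exceeds $r_t/3$, then $\phi_i(t)$ points towards $\bar v_i$ and the error drops by $r_t/3$. Otherwise the error is at most $r_t/3$ and grows by at most $r_t/3$. In both cases the new error is at most $2r_t/3=r_{t+1}$, which proves~\eqref{eq_claim}.

\step{Step 2: Accuracy.}
By~\eqref{eq_claim},
\[
|y_i-e^{\bar v_i}|\le(e^{\eta/D}-1)e^{\eta}U_i\le2\eta U_i/D .
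\]
Since $u_i^+-u_i^-=z_i$, we get $|\hat z_i-z_i|\le2\eta(U_i^++U_i^-)/D$ for $i\ne1$, while $\hat z_1=z_1$. The second bound in~\eqref{eq_spec} follows from~\eqref{eq_U}. Each agent belongs to the subtrees of at most $D$ non-root agents. Summing over $i$ therefore gives $\|\hat{\mb{z}}-\mb{z}\|_1\le2\eta(\|\mb{z}\|_1+2\eta n\rho)$, which implies the first bound.

\step{Step 3: Schedule.}
An agent at depth $d\ge1$ waits $3(D-d)$ iterations and then sends its $2(K-1)$ words consecutively. Idle agents send $+1$. Children run three iterations ahead of their parent, as~\eqref{eq_bit} requires. The root has all words after $3(D-1)+2(K-1)\ell$ iterations. Its announcement takes one of $2K-1\le2^\ell$ values, and relaying it bit by bit along the out-tree takes fewer than $D+\ell$ iterations.
\end{proof}

\begin{lem}[Invariant region]\label{lem_inv}
Let Algorithm~\ref{alg_1} use any summation routine that satisfies~\eqref{eq_spec} and $\hat Z=\sum_i\hat z_i$. At the start of every phase,
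\begin{align}\label{eq_inv}
\begin{gathered}
s^*\in[s_0,s_0+\Delta],\qquad \Delta>\eta\rho,\\
\|\mb{x}-\mb{x}^*\|_1\le n\rho,\qquad |x_i-x_i^*|\le Mn_i\rho\quad\text{for all } i.
\end{gathered}
\end{align}
For $0<\eps\le R$, the number of phases needed to reach $n\rho\le\eps$ is at most
\begin{align}\label{eq_phases}
1+\log_H(2nR/\eps)+\log_K(48HnR/\eps).
\end{align}
\end{lem}
\begin{proof}
Lemma~\ref{lem_price} gives~\eqref{eq_inv} initially. Suppose that it holds at the start of a phase.

\step{Step 1: One probe.}
For a probe $s$, put $Z=\sum_i z_i$ and $e_i=x_i+z_i-x_i^*$. By~\eqref{eq_z} and~\eqref{eq_inv}, $x_i+z_i$ is the projection of $g_i(s)$ onto an interval that contains $[x_i^*-M\rho,x_i^*+M\rho]$. Thus $e_i(s-s^*)\ge0$ and, by~\eqref{eq_slopes},
\begin{align}\label{eq_e}
\min\{|s-s^*|/\kappa,\,M\rho\}\le|e_i|\le|s-s^*|.
\end{align}
The $e_i$ have a common sign, and $\sum_i e_i=Z$ because $\mb{x}\in\mc{S}_b$. Hence $\|\mb{e}\|_1=|Z|$ and $\|\mb{z}\|_1\le|Z|+n\rho$. Now~\eqref{eq_spec} gives
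\begin{align}\label{eq_Zerr}
|\hat Z-Z|\le\|\hat{\mb{z}}-\mb{z}\|_1\le2\eta|Z|+4\eta n\rho .
\end{align}

\step{Step 2: A zoom.}
Here every probe has $|\hat Z|>6\eta n\rho$. By~\eqref{eq_Zerr}, this forces $|Z|>\eta n\rho$, so $|s-s^*|>\eta\rho$ by~\eqref{eq_e}. If $Z<0$, then~\eqref{eq_Zerr} gives $\hat Z\le4\eta n\rho$, and hence $\hat Z<0$. The case $Z>0$ is symmetric. So $\hat Z$ has the sign of $s-s^*$ at every probe, and the new bracket contains $s^*$. One of its endpoints is a probe, so its length exceeds $\eta\rho$.

\step{Step 3: A move.}
For the announced probe, \eqref{eq_Zerr} and $\eta\le1/48$ give $|Z|\le11\eta n\rho$ and $\|\hat{\mb{z}}-\mb{z}\|_1\le5\eta n\rho$. The new allocation $\mb{x}'$ therefore satisfies
\[
\|\mb{x}'-\mb{x}^*\|_1\le|Z|+\|\hat{\mb{z}}-\mb{z}\|_1+|\hat Z|\le22\eta n\rho\le n\rho/H .
\]
We next show that $|e_i|\le11\eta M\rho$. If $M=n$, this follows from $|e_i|\le|Z|$. If $M=\kappa$, summing~\eqref{eq_e} gives $\min\{|s-s^*|/\kappa,M\rho\}\le11\eta\rho<M\rho$, so $|e_i|\le|s-s^*|\le11\eta\kappa\rho$. The term $\hat Z$ affects only the root, where $n_1=n$. Hence, for every $i$,
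\[
|x_i'-x_i^*|\le(11+6+6)\eta Mn_i\rho\le Mn_i\rho/H .
\]
The bracket is unchanged and $\rho$ decreases, so~\eqref{eq_inv} is preserved.

\step{Step 4: Counting phases.}
At most $1+\log_H(2nR/\eps)$ moves bring $n\rho$ down to $\eps$. If the $p$-th zoom occurs while $n\rho>\eps$, then $2RK^{-p}>\eta\eps/n$, that is, $K^p<48HnR/\eps$.
\end{proof}

\begin{theorem}[Exact linear convergence with one bit per iteration]\label{thm_upper}
Let Assumptions~\ref{ass_cost}--\ref{ass_G} hold, and put $\omega=\log\log(4\min\{n,\kappa\})$. Run Algorithm~\ref{alg_1} with $H=K=2+\lfloor\sqrt{D/\omega}\rfloor$. Then $P=O(D+\omega)$, and the following hold.
\begin{enumerate}
\item[\emph{(i)}] \emph{(Feasibility and error decay)} For every $k\ge0$, we have $\mb{x}(k)\in\mc{S}_b$ and
\[
\|\mb{x}(k)-\mb{x}^*\|_1\le2nR\,K^{3-k/(2P)} .
\]
\item[\emph{(ii)}] \emph{(Iteration complexity)} For $0<\eps\le R$,
\begin{align}\label{eq_upper}
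\Tup(\eps)=O\Bigl(\frac{D+\omega}{\log(2+D/\omega)}\,\log\frac{nR}{\eps}\Bigr).
\end{align}
If $D\ge\omega^2$, this is $O\bigl(D\log(nR/\eps)/\log(D+1)\bigr)$.
\item[\emph{(iii)}] \emph{(Cost residual)} If $\kappa<\infty$, then
\[
0\le F(\mb{x}(k))-F(\mb{x}^*)\le2\kappa\nu n^2R^2K^{6-k/P}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\step{Step 1: Phase length.}
Since $K\le3D$, we have $\ell=O(\log(2D)+\omega)$. Therefore
\[
K\ell=O\bigl((1+\sqrt{D/\omega})(\log(2D)+\omega)\bigr)=O(D+\omega).
\]

\step{Step 2: Proof of part (i).}
After $p$ moves and $p'$ zooms, the inequality $\Delta>\eta\rho$ reads $K^{p'-p}<24K$. Thus $p'\le p+5$. At iteration $k$ we have $p+p'=\lfloor k/P\rfloor$, so $p\ge k/(2P)-3$. Apply Lemmas~\ref{lem_feas} and~\ref{lem_inv} with $\rho=2RK^{-p}$.

\step{Step 3: Proof of parts (ii) and (iii).}
The error is at most $\eps$ once $k\ge2P(3+\log_K(2nR/\eps))$. Now~\eqref{eq_upper} follows from $K^2\ge2+D/\omega$ and $K\le3n$. For~(iii), the gradient $\nabla F(\mb{x}^*)$ has equal entries and is thus orthogonal to $\mb{x}(k)-\mb{x}^*$. The residual is therefore at most $\frac{\kappa\nu}{2}\|\mb{x}(k)-\mb{x}^*\|_2^2$.
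\end{proof}

\begin{rem}[Interpretation]
A round trip takes order $D$ iterations however little it carries. The algorithm fills it with polynomially many probes and gains order $\log D$ binary digits. No parameter depends on $\eps$, and there is no error floor. The cost need not decrease at every move, but the error bound $n\rho$ does, and every agent knows it.
\end{rem}

\subsection{Box constraints at every iteration}

The iterates of Algorithm~\ref{alg_1} may leave the intervals $\mc{X}_i$ by as much as the current error. An occasional rounding step removes this violation.

\begin{cor}[Exact box feasibility]\label{cor_box}
The bound~\eqref{eq_upper} is also attained by a deterministic single-bit protocol whose iterates satisfy all constraints of $\mc{P}_1$ at every iteration.
\end{cor}
\begin{proof}
Run the algorithm of Theorem~\ref{thm_upper} on an internal vector. The actual allocation starts at $\mb{x}(0)$. It is revised only after the $p$-th move for $p=p_0,2p_0,4p_0,\dots$, where $p_0=\lceil\log_K n\rceil$. At such a time, $\rho=2RK^{-p}$.

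Agent $i$ projects its internal value onto $\mc{X}_i\cap[x_i(0)-2R,x_i(0)+2R]$, which contains $x_i^*$. It rounds the result towards $x_i(0)$ to a point $x_i(0)+\rho m_i$ with $m_i\in\mathbb{Z}$. These points lie in the boxes and have total error at most $2n\rho$. Hence the sums $N^\pm=\sum_i[\pm m_i]_+$ satisfy $|N^+-N^-|\le2n$ and $N^\pm\le nK^p\le K^{2p}$.

The root computes both sums by Lemma~\ref{lem_add} and announces them, in $O(D+p\log K)=O(pP)$ iterations. If $N^+>N^-$, all positive $m_i$ are multiplied by $N^-/N^+$. The case $N^->N^+$ is symmetric. The agents then adopt $x_i(0)+\rho m_i$ simultaneously. This point meets the demand, lies in the boxes, and has error at most $4n\rho$.

Accuracy $\eps$ is reached at a revision with $p\le2\lceil\log_K(8nR/\eps)\rceil$. At most $2p+5$ phases precede it, and the costs of the revisions form a geometric series. The total is $O(pP)$.
\end{proof}

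\subsection{A lower bound for all single-bit protocols}\label{sec_lower}

We now show that a trip across the network yields, on average, only about $\log D$ digits of the price. Call $i\in A$ a \emph{boundary agent} of $A$ if it has an out-neighbour outside $A$.

\begin{theorem}[Lower bound]\label{thm_lower}
Let $1<\kappa<\infty$, $0<\delta\le1$ and $q\ge2$. Let $A_0,\dots,A_{q-1}$ be disjoint sets, each with at least $m\ge1$ agents and at most $w$ boundary agents. With $A_q=A_0$, define
\[
\Sigma:=\sum_{a=0}^{q-1}d(A_a,A_{a+1}),\qquad
Q:=\Bigl\lceil\frac{60q^2w\Sigma}{\delta}\Bigr\rceil,\qquad
\Lambda:=q+\frac{2n}{m(\kappa-1)} .
\]
Then, for every $\eps>0$,
\begin{align}\label{eq_lower}
\Tlo(\eps)\ge\frac{\Sigma}{1+\delta}\left(\frac{\log(R/(4\eps))}{q\log(16Q\Lambda)}-1\right).
\end{align}
\end{theorem}

The proof encodes pointer jumping on a tree in the costs. Step~2 is a one-coordinate form of the density-restoring argument of~\cite{gpw}, which was applied to pointer chasing in~\cite{myz}. In a long run a protocol can guess some pointers correctly by chance. We bound the number of such guesses and show that each saves at most one circuit of the groups.

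\begin{proof}
By translation, assume that $\mb{x}(0)=\mb{0}$ and $b=0$. We may assume that the right side of~\eqref{eq_lower} is positive. Let $J$ be the largest multiple of $q$ with $(16Q\Lambda)^J<R/(4\eps)$. It suffices to prove that $(1+\delta)T\ge J\Sigma/q$ for $T=\Tlo(\eps)$.

\step{Step 1: Encoding a tree in the costs.}
The vertices of the tree are the strings $\alpha$ over $\{0,\dots,Q-1\}$ of length $|\alpha|\le J$. Vertex $\alpha$ is owned by group $|\alpha|\bmod q$. Each internal vertex has a pointer $\pi_\alpha\in\{0,\dots,Q-1\}$. Following the pointers from the empty string gives the \emph{true path}, which ends at a leaf $\zeta$. The \emph{table} of a group is the list of pointers that it owns.

Define
\[
R_j=\tfrac R2(16Q\Lambda)^{-j},\qquad c_\emptyset=0,\qquad c_{\alpha p}=c_\alpha+4pR_{|\alpha|+1}.
\]
The \emph{core} and the \emph{cell} of $\alpha$ are the closed intervals centered at $c_\alpha$ with radii $R_{|\alpha|}$ and $2R_{|\alpha|}$. The cells of the children of $\alpha$ have disjoint interiors and lie in the core of $\alpha$. Choose a smooth function $\chi_\alpha$ that equals $1$ on the core, vanishes outside the cell, and has $|\chi_\alpha'|\le2/R_{|\alpha|}$. At any point, at most one of the derivatives $\chi_\alpha'$ is nonzero. Hence
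\[
\Psi_a:=\sum_{|\alpha|<J,\ |\alpha|\equiv a\ (\mathrm{mod}\ q)}(c_{\alpha\pi_\alpha}-c_\alpha)\chi_\alpha
\qquad\text{satisfies}\qquad |\Psi_a'|\le\frac1{2\Lambda}.
\]
The function $\Psi_a$ depends only on the table of group $a$.

Call $m$ agents of each $A_a$ \emph{active}, and put $\sigma=m\Lambda(1-1/\kappa)/2$. Set
\[
g_i(s)=\frac{1+1/\kappa}{2}\,s-\frac{\sigma}{m}\Psi_a(s)\quad\text{for active } i\in A_a,
\]
and $g_i(s)=s/\kappa$ for all other agents. The perturbation has slope at most $(1-1/\kappa)/4$ in modulus. So all slopes lie in $[1/\kappa,1]$, and those of active agents are at least $1/4$. Also $g_i(-R)<0<g_i(R)$. The costs $f_i(x)=\nu\int_0^x g_i^{-1}(y)\,dy$ therefore satisfy Assumptions~\ref{ass_cost}--\ref{ass_init} and have responses $g_i$.

Since $\sigma=n/\kappa+qm(1-1/\kappa)/2$, we have
\[
\sum_i g_i(s)=\sigma\Bigl(s-\sum_a\Psi_a(s)\Bigr).
\]
For internal $\alpha$, the value $\chi_\alpha(c_\zeta)$ is $1$ if $\alpha$ is on the true path and $0$ otherwise. Thus $\sum_a\Psi_a(c_\zeta)$ telescopes to $c_\zeta$, and $s^*=c_\zeta$.

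Fix an active agent $i\in A_0$. Distinct leaf centers are at least $4R_J$ apart, so their images under $g_i$ are at least $R_J>2\eps$ apart. This agent can therefore turn $x_i(T)$ into a leaf $\hat\zeta$ that equals $\zeta$ whenever the protocol succeeds. Draw all pointers independently and uniformly. Fix the shared randomness so that $\Pr[\hat\zeta=\zeta]\ge2/3$.

\step{Step 2: Few pointers are revealed.}
The \emph{message} of group $a$ at iteration $k$ consists of the bits sent by its boundary agents. It is a function of the group's table and of the bits that entered $A_a$ before iteration $k$.

For the analysis we maintain a set $\Omega_a(k)$ of candidate tables and a set $I_a(k)$ of \emph{revealed} vertices. For $k\le0$, all tables are candidates and nothing is revealed. At iteration $k\ge1$ we do the following.
\begin{enumerate}
\item[(a)] Keep the candidates that would produce the actual message, given the bits that actually entered $A_a$.
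\item[(b)] Suppose that, for some unrevealed internal vertex $\alpha$ of the group and some $p$, more than a fraction $6/Q$ of the candidates have $\pi_\alpha=p$. Take the first such pair in a fixed order and ask whether the true table has $\pi_\alpha=p$. Keep the candidates that give the same answer. If the answer is yes, reveal $\alpha$ at time $k$. Repeat until no such pair remains.
\end{enumerate}
The loop ends because each question removes a candidate or reveals a vertex.

Condition on the tables of the other groups. The bits entering $A_a$ then depend on its table only through its earlier messages. By induction on $k$, all tables in $\Omega_a(k)$ lead to the same messages, questions and answers up to time $k$. The process is thus a finite decision tree on the table, and the table is conditionally uniform on the current candidate set. In particular, for every unrevealed internal vertex $\alpha$ of the group and every $p$,
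\begin{align}\label{eq_dense}
\Pr[\pi_\alpha=p\mid\text{the other tables},\ \Omega_a(k)]\le6/Q .
\end{align}

Let $N_a$ be the length of the table. For the current sets $\Omega$ and $I$, put $\Phi=\log(Q^{N_a-|I|}/|\Omega|)$. Initially $\Phi=0$. Always $\Phi\ge0$, since all candidates agree on $I$. Operation~(a) raises $\Phi$ in expectation by the entropy of the message, which is at most $w$. A question whose answer is yes with probability $\theta>6/Q$ has entropy at most $\theta\log(e/\theta)$. It therefore changes $\Phi+|I|$ in expectation by at most
\[
\theta\log\frac e\theta-\theta\log Q+\theta=\theta\log\frac{2e}{\theta Q}\le0 .
\]
Summing over the decision tree gives
\begin{align}\label{eq_revealed}
\mathbb{E}|I_a(T)|\le wT .
\end{align}

\step{Step 3: Few correct guesses.}
Regard $\hat\zeta$ as revealed by group $0$ at time $T+1$. Fix groups $a\ne a'$ and write $d=d(A_a,A_{a'})$. Every in-neighbour of $A_{a'}$ is at distance at least $d-1$ from $A_a$. So the bits that enter $A_{a'}$ before iteration $k$ depend on the table of group $a$ only through its messages up to time $k-d$. Consequently, the set of vertices revealed by $a'$ at time $k$ is determined by $\Omega_a(k-d)$ and the tables of the groups other than $a$.

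Call a vertex in this set \emph{$a$-premature} if one of its ancestors is owned by $a$ and is not in $I_a(k-d)$. This property is determined by the same data. Such a vertex is on the true path only if that ancestor's pointer takes one specified value. By~\eqref{eq_dense}, this has conditional probability at most $6/Q$.

Call a vertex \emph{premature} if it is $a$-premature for some $a$. Let $Y$ count the premature internal vertices on the true path. Summing over $a$, $a'$ and $k$, and using~\eqref{eq_revealed}, we obtain
\[
\mathbb{E}Y\le\frac{6q^2wT}{Q}\le\frac{\delta T}{10\Sigma},\qquad
\Pr[\hat\zeta=\zeta\text{ and }\hat\zeta\text{ is premature}]\le\frac{6q}{Q}\le\frac1{10}.
\]
By Markov's inequality, $Y>\delta T/\Sigma$ has probability at most $1/10$. Hence there is an instance on which $\hat\zeta=\zeta$, this leaf is not premature, and $Y\le\delta T/\Sigma$.

\step{Step 4: The remaining vertices take time.}
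On that instance, split the $J$ internal vertices of the true path into $J/q$ blocks of $q$ consecutive vertices. Delete every block that contains a premature vertex, and let $N\ge J/q-Y$ be the number of blocks left. Their vertices, followed by $\zeta$, form a chain $\alpha_0,\dots,\alpha_{qN}$ in which $\alpha_j$ is owned by group $j\bmod q$. No member of the chain is premature.

The last member is revealed at time $T+1$. If $\alpha_{j+1}$ is revealed at time $k$, then its ancestor $\alpha_j$ is revealed by time $k-d(A_a,A_{a+1})$, where $a=j\bmod q$. By backward induction, $\alpha_0$ is revealed by time $T+1-N\Sigma$. Nothing is revealed before time $1$, so
\[
T\ge N\Sigma\ge J\Sigma/q-\delta T. \qedhere
\]
\end{proof}

\begin{cor}[Optimal order]\label{cor_tight}
Fix $c\ge1$. Let $0<\eps\le R/(8n)$ and $\omega\le c\sqrt D$. Then both $\Tlo(\eps)$ and $\Tup(\eps)$ are
\[
\Theta\Bigl(\frac{D}{\log(D+1)}\log\frac{nR}{\eps}\Bigr),
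\]
with constants depending only on $c$,
\begin{enumerate}
\item[\emph{(i)}] on every strongly connected digraph with $n\le(\kappa-1)(D+1)^c$;
\item[\emph{(ii)}] on some undirected tree with $n$ agents and diameter $D$, whenever $n>D\ge3$ and $\kappa\ge2$.
\end{enumerate}
The lower bound does not need the condition on $\omega$.
\end{cor}
\begin{proof}
The upper bound is~\eqref{eq_upper}. For the lower bound, replace $\kappa=\infty$ by $n+1$ if necessary, and pick agents $u,v$ with $d(u,v)=D$.

We first note that $\Tlo(\eps)\ge D$. Take $\mb{x}(0)=\mb{0}$, $f_u(x)=\nu(x\mp R)^2/2$, and $f_i(x)=\nu x^2/2$ for $i\ne u$. Then $x_v^*=\mp R/n$, but $x_v(T)$ has the same distribution in both cases when $T<D$.

Now apply Theorem~\ref{thm_lower} with $q=2$ and $\delta=w=1$. For~(i), use the sets $\{u\}$ and $\{v\}$. For~(ii), take a path of $D-1$ agents and attach the other $n-D+1\ge n/D$ agents as leaves, divided as evenly as possible between its two ends. Each group consists of one end and its leaves, so $m\ge n/(2D)$. In both cases $\Sigma=\Theta(D)$, $\Sigma\le2D$ and $\log(16Q\Lambda)=O(\log(D+1))$. Therefore
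\[
2\Tlo(\eps)\ge\Tlo(\eps)+D=\Omega\Bigl(\frac{D\log(R/(4\eps))}{\log(D+1)}\Bigr).
\]
Finally, $\log(nR/\eps)\le3\log(R/(4\eps))$ because $\eps\le R/(8n)$.
\end{proof}

\section{Applications}\label{sec_app}

We now specialize the theory to standard networks and to smoother costs. All comparisons concern proved worst-case bounds; no numerical experiments are reported.

\subsection{Application to Paths, Rings and Grids and Comparison with the Literature}

A single root on a ring loses a constant factor, because information has to travel to it and back. We avoid this by computing the same sums at several \emph{hubs}. The schedule below reverses the source-detection schedule of Lenzen and Peleg~\cite{lp}.

\begin{lem}[Phases with several hubs]\label{lem_hubs}
Let $\mc{H}$ be a set of $h$ agents that contains the root, and put
\[
D_{\rm in}=\max_{v\in\mc{V}}\max_{u\in\mc{H}}d(v,u),\quad
D_{\rm out}=\max_{v\in\mc{V}}\min_{u\in\mc{H}}d(u,v),\quad
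L=\lceil\log(100Hn^3)\rceil .
\]
There is a summation routine satisfying~\eqref{eq_spec} for which a phase takes at most $D_{\rm in}+D_{\rm out}+hKL$ iterations.
\end{lem}
\begin{proof}
Let $\hat z_i=\eta\rho\lfloor z_i/(\eta\rho)\rfloor$, which satisfies~\eqref{eq_spec}. Since $|z_i|\le2n^2\rho$, the total of the integers involved has modulus at most $49Hn^3<2^{L-1}$. Apply Lemma~\ref{lem_add} on a shortest-path in-tree of each hub. Every agent then has to send one block of $B=(K-1)L$ bits per hub.

Agent $v$ ranks the hubs from $1$ to $h$ by increasing $d(v,u)$, with ties broken by a common order. It starts the block for hub $u$ after
\[
t_v(u)=D_{\rm in}-d(v,u)+\bigl(h-\operatorname{rank}_v(u)\bigr)B
\]
iterations. These times are nonnegative and at least $B$ apart, so the blocks do not overlap. Let $v'$ be the parent of $v$ in the tree of $u$. Then $d(v,u)=d(v',u)+1$, while $d(v,u')\le d(v',u')+1$ for every hub $u'$. Any hub ranked before $u$ at $v'$ is thus ranked before $u$ at $v$. Hence $t_{v'}(u)\ge t_v(u)+1$, as Lemma~\ref{lem_add} requires.

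After $D_{\rm in}+hB$ iterations all hubs hold the same totals. They choose the same announcement by a fixed rule. Relaying it along a shortest-path forest from $\mc{H}$ takes at most $D_{\rm out}+L$ iterations.
\end{proof}

\begin{theorem}[Exact leading constant]\label{thm_sharp}
Consider a sequence of problems with $D\to\infty$ and $\log(R/\eps)/\log n\to\infty$. Then both $\Tlo(\eps)$ and $\Tup(\eps)$ equal
\[
(1+o(1))\,\frac{D}{\log D}\,\log\frac R\eps
\]
in each of the following cases:
\begin{enumerate}
\item[\emph{(i)}] undirected paths, undirected rings and directed rings, for any fixed $\kappa\in(1,\infty]$;
\item[\emph{(ii)}] undirected grids and tori of fixed dimension, and undirected trees with $\log n=D^{o(1)}$, for $\kappa\ge n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\theta=\lfloor\min\{\log D,\sqrt{\log(R/\eps)/\log n}\}\rfloor$, so that $\theta\to\infty$.

\step{Step 1: Upper bound.}
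On a tree or path, use one hub at a center; then $D_{\rm in}+D_{\rm out}\le D+1$. On a ring, grid or torus, place hubs at spacing $\lceil D/\theta\rceil$ in each coordinate. Then $h=\theta^{O(1)}$, $D_{\rm in}\le D$ and $D_{\rm out}=o(D)$.

Take $H=D^\theta$ and $K=\lfloor D/(\theta hL)\rfloor$. In every case $\theta hL=D^{o(1)}$, so $K=D^{1-o(1)}$. By Lemma~\ref{lem_hubs}, a phase lasts at most $(1+o(1))D$ iterations. We have $\log H/\log D\to\infty$ and $\log(Hn)=o(\log(R/\eps))$. The number of phases in~\eqref{eq_phases} is therefore $(1+o(1))\log(R/\eps)/\log D$.

\step{Step 2: Lower bound.}
Apply Theorem~\ref{thm_lower} with $\delta=1/\theta$. By monotonicity, we may assume that $\kappa$ is finite in~(i) and that $\kappa=n$ in~(ii).

In~(ii), take two single agents at distance $D$. On a path or undirected ring, take two segments of $\lfloor n/\theta\rfloor$ agents, at the ends of the path or opposite each other on the ring. On a directed ring, divide the agents into $q=\theta$ nearly equal arcs, numbered \emph{against} the direction of the links. Then $d(A_a,A_{a+1})=n-|A_a|-|A_{a+1}|+1$.

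In all cases $\Sigma/q=(1-o(1))D$, $w\le2$, $\Lambda=O(\theta)$ and $Q=O(\theta^4D)$; in~(i) the constants may depend on $\kappa$. Thus $\log(16Q\Lambda)=(1+o(1))\log D$. Since $q=o(\log(R/\eps)/\log D)$, the term $-1$ in~\eqref{eq_lower} is negligible, and the claim follows.
\end{proof}

\paragraph{Comparison}
Table~\ref{tab_comp} lists the bounds on a path, where the inverse spectral gap has order $n^2$. The single-bit rate is faster than those of bisection and of the accelerated gossip method of~\cite{scaman}, even when these send one real number per iteration. The lower bound in~\cite{scaman} concerns black-box methods in high dimension and does not apply to a scalar price.

\begin{table}[t]
\centering
\caption{Bounds on a path of $n$ agents, divided by $\log(1/\eps)$, as $\eps\to0$. The first two methods are applied to the dual of $\mc{P}_1$.}\label{tab_comp}
\smallskip
\begin{tabular}{lll}
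\hline
Method & Quantity counted & Bound\\
\hline
Quantized gossip~\cite{michelusi} & bits per agent & $O((n^2+\kappa)\log(n\kappa))$\\
Accelerated gossip~\cite{scaman} & real-valued iterations & $O(n\sqrt\kappa)$\\
Bisection on a tree & real-valued iterations & $O(n)$\\
Theorem~\ref{thm_sharp} (optimal) & single-bit iterations & $(1+o(1))\,n/\log n$\\
\hline
\end{tabular}
\end{table}

\subsection{Application to Costs with Lipschitz Curvature}

The hard costs of Theorem~\ref{thm_lower} have curvature that varies on very small scales. The quadratic costs common in dispatch and scheduling do not. For such costs, a classical secant step can follow Algorithm~\ref{alg_1}, and the network drops out of the leading term.

\begin{theorem}[A network-independent asymptotic rate]\label{thm_smooth}
Let $\kappa<\infty$, and suppose that every $f_i''$ is $\nu\gamma$-Lipschitz for a known $\gamma\ge1/R$. Put $T_0=\Tup(1/(80\kappa^2\gamma))$, which does not depend on $\eps$. For $0<\eps\le R$, a deterministic, anytime-feasible, single-bit protocol reaches $\ell_1$-error $\eps$ within
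\[
T_0+O\Bigl(\log\frac{nR}{\eps}+\bigl(D+\log(n\kappa\gamma R)\bigr)\log\log\frac{4nR}{\eps}\Bigr)
\]
iterations. Every protocol with success probability $2/3$ needs at least $\log(2R/(3n\eps))$ iterations, even for quadratic costs.
\end{theorem}
\begin{proof}
\step{Step 1: Upper bound.}
Put $\Delta_0=1/(20\kappa\gamma)$. After $T_0$ iterations, $f_1'(x_1)/\nu$ is within $\Delta_0/4$ of $s^*$. The root can therefore announce a bracket of length $\Delta_0$ in $O(D+\log(n\kappa\gamma R))$ iterations.

Each derivative $g_i'=\nu/f_i''(g_i)$ is $\gamma$-Lipschitz. So is the derivative of $G(s)=(\sum_i g_i(s)-b)/n$, and $G'\ge1/\kappa$. Suppose that $s^*\in[s_0,s_0+\Delta]$ with $\Delta\le\Delta_0$. At both endpoints, each agent rounds $g_i-x_i(0)$ down to a multiple of $\gamma\Delta^2$. The root obtains the two totals by Lemma~\ref{lem_add}. The affine function $\hat G$ through the two rounded averages is within $2\gamma\Delta^2$ of $G$ on the bracket.

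The root picks a point $s$ of the bracket with $|\hat G(s)|\le2\gamma\Delta^2$; one exists, namely $s^*$. Then $|s-s^*|\le4\kappa\gamma\Delta^2$. The root announces the multiple of $\kappa\gamma\Delta^2$ nearest to $s$. This is the center of a bracket of length $10\kappa\gamma\Delta^2$ that contains $s^*$. Each agent now adopts $x_i(0)$ plus its rounded value at $s_0$, and the root also subtracts the total of these values. The new allocation is in $\mc{S}_b$ and has error at most $4n\Delta$.

The $j$-th bracket has length $2^{-2^j}/(10\kappa\gamma)$, and processing it takes $O(D+\log(n\kappa\gamma R)+2^j)$ iterations. Summing up to the first $j$ with $2^j\ge\log(nR/\eps)$ gives the bound.

\step{Step 2: Lower bound.}
Take $\mb{x}(0)=\mb{0}$, $f_1(x)=\nu(x-\xi)^2/2$ with $\xi$ uniform on $[-R,R]$, and $f_i(x)=\nu x^2/2$ for $i\ne1$. Then $x_2^*=-\xi/n$. For fixed randomness, $x_2(T)$ is a function of the $T$ bits sent by agent $1$. The success probability is therefore at most $2^Tn\eps/R$.
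\end{proof}

\section{Conclusions and Future Work}\label{sec_conclusion}

One bit per iteration suffices for exact, anytime-feasible resource allocation on every static strongly connected digraph. On the networks of Corollary~\ref{cor_tight}, each binary digit of accuracy costs $\Theta(D/\log(D+1))$ iterations, and no single-bit protocol does better. On the networks of Theorem~\ref{thm_sharp}, the leading constant is one.

Several questions remain open. When $D$ is much smaller than $\omega^2$, Theorem~\ref{thm_upper} may lose a factor of up to $O(\log\log 4n)$. When $\kappa$ is bounded and $n$ is superpolynomial in $D$, as on expanders, our bounds need not match on the individual graph, and gossip methods may be faster. Finally, like the main theorem of~\cite{dp}, our results concern static graphs and scalar decisions. The algorithm relies on fixed trees and reliable links, and we do not determine the optimal single-bit rate on switching networks.

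\end{document}
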